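# Safe Linear Bandits with a Non-Convex Solver: Tight Regret Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing algorithms for linear bandits with an instantaneous hard constraint on a non-convex feature space maximize a non-linear index over an estimated safe set. We determine what can be learned when one can only solve the problem with *known* parameters, and perhaps not to global optimality. The learner calls a black-box solver and must be safe in every round with high probability. It competes with the reward that the solver guarantees at the true parameters. The feature space is arbitrary, except that each action can be tried at a small scale $\epsilon$.

Averaged over the safety threshold, the optimal regret exponent is $4/7$. We give a reduction with regret $\tilde O(d^{11/7}\epsilon^{-2/7}T^{4/7}+d^{5/2}\sqrt T/\epsilon)$ and a sublinear number of solver calls. Conversely, every safe learner that makes $e^{o(d)}$ calls has regret $\Omega(\epsilon^{-2/7}T^{4/7})$. The obstruction is computational: the exponent drops to $1/2$ if the calls are unlimited, and also with few calls if the solver is exact. At a fixed threshold, under the local assumptions known to permit $\tilde O(\sqrt T)$ regret, the best polynomial-time exponent is $2/3$ unless $\mathsf{NP}=\mathsf{RP}$, even with an exact polynomial-time solver.

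## 1 Introduction

In a safe linear bandit, the reward and the cost of an action are unknown linear functions of its features. The cost must stay below a threshold $\tau$ in every round. Regret of order $\sqrt T$ is attainable on convex and star-convex feature spaces (Moradipari et al., 2021; Pacchiano et al., 2024).

The paper *Provably Efficient Linear Bandits with Instantaneous Constraints in Non-Convex Feature Spaces*, cited below as [NCS], extends this rate to non-convex and discrete spaces. Its Local Point Assumption has two parts. The $\epsilon$-condition gives every action a small safe copy. The $\iota$-condition gives the optimal action either a safety margin or a short segment pointing to the origin. Its algorithm, NCS-LUCB, maximizes a non-linear index over the actions certified to be safe. [NCS] observes that this step is often intractable and asks how non-convex optimization affects convergence.

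In applications one typically has a solver for the offline problem
$$\max\{\langle\theta,x\rangle : x\in\mathcal F,\ \langle\gamma,x\rangle\le b\}.$$
It may be a dynamic program, an approximation algorithm or a local method. *Can every such solver be turned into a safe learner, and with what regret?*

The difficulty is that the solver's answer may lie near the constraint boundary and have features that were never measured. On a star-convex set, the learner shrinks the answer slightly and plays it. On a general set it can only ask again with a smaller $b$, and the new answer may be unrelated to the old one.

**Our contribution.** We determine the optimal power of $T$ in four settings.

| Solver | Resources | Threshold | Regret |
|---|---|---|---|
| general | polynomially many calls | averaged | $T^{4/7}$ |
| general | unlimited calls | averaged | $T^{1/2}$ |
| exact | polynomially many calls | averaged | $T^{1/2}$ |
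| exact | polynomial time ($\mathsf{NP}\ne\mathsf{RP}$) | fixed, with the $\iota$-condition | $T^{2/3}$ |

**1.** We turn any solver with a comparison guarantee (Definition 1) into a safe learner with averaged regret $\tilde O(T^{4/7})$ (Theorem 1). The $\iota$-condition is not used, and safety holds at every threshold.

**2.** We prove a matching lower bound for learners that make subexponentially many calls (Theorem 2). It holds for a solver that finds the global optimum when given the true parameters.

**3.** For exact solvers we obtain averaged regret $\tilde O(\sqrt T)$ with few calls, again without the $\iota$-condition (Theorem 3). Hence the $T^{4/7}$ barrier comes from the limit on calls alone (Corollary 1).

**4.** The fixed-threshold guarantee of NCS-LUCB cannot be achieved in polynomial time, even when the offline problem is easy (Theorem 4).

**Related works.** Amani et al. (2019) obtained $\tilde O(T^{2/3})$ regret on convex sets using an initial exploration phase. Hutchinson et al. (2024) shrink an optimistic action toward the origin on star-convex sets. Gangrade & Saligrama (2025) make this approach efficient by solving perturbed offline problems, with regret $\tilde O(\sqrt{d^3T})$. Theirs is the closest computational result, and it relies on shrinking. Roknilamouki et al. (2025) treat linear MDPs under a local point assumption and still maximize over the estimated safe set.

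Without an unknown constraint, learning from approximate or improper solvers was studied by Kakade et al. (2009), Garber (2017) and Hazan et al. (2018). Our solver model adapts that of Hazan et al. Separations between optimization and learning in other models appear in Hazan & Koren (2016) and Kosoy & Pathak (2026). Averaging over the threshold is a one-parameter form of smoothed analysis (Spielman & Teng, 2004).

## 2 Problem Formulation

We identify an action with its feature vector, except in Theorem 4. In round $t\le T$ the learner plays $x_t\in\mathcal F$ and observes $r(x_t)+\eta_t$ and $c(x_t)+\zeta_t$. Given the past, both noises are zero-mean and 1-sub-Gaussian, and their joint law depends only on $x_t$. The learner is told a threshold $\tau\in[\tau_0,1]$.

**Assumption 1** *(Linearity).* $\mathcal F$ is a compact subset of the unit ball of $\mathbb R^d$. We have $r(x)=\langle\theta^*,x\rangle$ and $c(x)=\langle\gamma^*,x\rangle$ with $\|\theta^*\|,\|\gamma^*\|\le1$.

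**Assumption 2** *(Probes).* The origin is in $\mathcal F$. Every nonzero $x\in\mathcal F$ has a *probe* $x^\circ=\mu x/\|x\|\in\mathcal F$ with $\mu\in[\epsilon,\tau_0]$, which the learner can play once it knows $x$.

Assumption 2 is the $\epsilon$-condition of [NCS] in our normalization. Probes are safe by the Cauchy–Schwarz inequality.

**Instantaneous hard constraint.** A learner is *$\delta$-safe* if, for every instance and every $\tau$, with probability at least $1-\delta$ we have $c(x_t)\le\tau$ for all $t\le T$.

**Performance metric.** Let $V(\tau)$ be the reward guaranteed by the solver, defined in Section 3. For an exact solver it is the optimal safe reward. Set
$$\mathrm{Regret}(T,\tau)=\sum_{t=1}^T\big(V(\tau)-r(x_t)\big)_+,\qquad \overline{\mathrm{Regret}}(T)=\int_{\tau_0}^1\mathbb E\,\mathrm{Regret}(T,\tau)\,d\tau .$$
The instance, including the solver, is fixed before $\tau$. By Markov's inequality, the expected regret is at most $\overline{\mathrm{Regret}}(T)/\xi$ outside a set of thresholds of measure $\xi$. Some exceptional thresholds are unavoidable, because an isolated optimal action of cost exactly $\tau$ cannot in general be certified.

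**Notations.** $\tilde O$ hides polylogarithmic factors in $d$, $T$ and $1/\delta$. We take $T\ge2$ and $\epsilon\ge1/T$, since our upper bounds are trivial otherwise. Put
$$\beta=1+\sqrt{d\log(1+T)+2\log(2T^2/\delta)},\qquad \kappa=2\beta\sqrt d,$$
$$\lambda=\frac1{32d\kappa^2T},\qquad m=\lceil 2d\log_2(1/\lambda)\rceil,\qquad A=m\kappa^2 .$$
Thus $\kappa$ and $m$ are $\tilde O(d)$, and $A=\tilde O(d^3)$.

## 3 Non-Convex Solvers

**Definition 1.** A *solver* is a measurable map $M$ that takes $(\theta,\gamma,b)\in\mathbb R^d\times\mathbb R^d\times\mathbb R$ and either fails or returns $x\in\mathcal F$ with $\langle\gamma,x\rangle\le b$. It has a *reference class* $\mathcal C$, which is a set of pairs of vectors in the unit ball and contains $(0,0)$. Whenever $(y,y')\in\mathcal C$ and $\langle\gamma,y'\rangle\le b$, the call succeeds and $\langle\theta,x\rangle\ge\langle\theta,y\rangle$.

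The guaranteed reward is
$$V(b)=\sup\{r(y):(y,y')\in\mathcal C,\ c(y')\le b\}\qquad(b\ge0).$$
We set $V(b)=0$ for $b<0$, so $V:\mathbb R\to[0,1]$ is non-decreasing. The definition covers three common guarantees.

- An *exact* solver has $\mathcal C=\{(x,x):x\in\mathcal F\}$.
- An *$\alpha$-approximate* solver has $\mathcal C=\{(\alpha x,x):x\in\mathcal F\}$. Our regret then bounds the usual $\alpha$-regret.
- An *improper* solver has $\mathcal C=\{(y,y):y\in\mathcal K\}$ for some set $\mathcal K$, and may answer outside $\mathcal K$. One example solves a tractable restriction and then takes gradient steps that keep feasibility and improve the objective.

**Access.** The learner is not given $\mathcal F$ or $\mathcal C$. It may play the origin, any action that the solver has returned, and their probes. Our lower bound also lets it test arbitrary points for membership in $\mathcal F$ and play those that pass.

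## 4 Our Approach

**Estimation.** From the current data, let $\Lambda=I+\sum_t x_tx_t^\top$ and let $\hat\theta,\hat\gamma$ be the ridge estimates. Write
$$\omega(x)=\|x\|_{\Lambda^{-1}},\qquad \underline r(x)=\langle\hat\theta,x\rangle-\beta\omega(x),\qquad \bar c(x)=\langle\hat\gamma,x\rangle+\beta\omega(x).$$
Note that $\omega(x)\le1$ and $\omega(x^\circ)\ge\epsilon\,\omega(x)$.

Let $\mathcal E$ be the event that $\|\hat\theta-\theta^*\|_\Lambda\le\beta$ and $\|\hat\gamma-\gamma^*\|_\Lambda\le\beta$ throughout the collection of up to $T$ samples. By Theorem 2 of Abbasi-Yadkori et al. (2011), $\mathbb P(\mathcal E)\ge1-\delta/T^2$.

**Batches.** A *batch on $x$* plays $x$ for $\lceil\omega(x)^{-2}\rceil\le2\omega(x)^{-2}$ rounds, or until time runs out. A completed batch at least doubles $\det\Lambda$, and $\det\Lambda\le(1+T)^d$. Hence at most $m$ batches start within $T$ rounds.

**Optimistic calls.** Following the $\ell_1$ relaxation of Dani et al. (2008), let $P(\rho)=\{\pm\rho\sqrt d\,\Lambda^{-1/2}e_i:i\le d\}$. For every vector $y$,
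$$\rho\,\omega(y)\le\max_{p\in P(\rho)}\langle p,y\rangle\le\rho\sqrt d\,\omega(y).\tag{1}$$
For $b\ge0$, the routine $\mathrm{Propose}(b)$ computes $x=M(\hat\theta+p,\hat\gamma-q,b)$ for all $p,q\in P(\beta)$. It returns the answer with the largest objective $\langle\hat\theta+p,x\rangle$. We call this objective $U(b)$.

---

**Algorithm 1** Threshold Sweep (any solver)

**Require:** $s,w_0,\sigma_0$. If $\tau<s$, play the origin throughout. Otherwise perform runs $k=0,1,\dots$ as follows.

1. Discard all data. Set $w_k=2^{-k}w_0$, $\ \sigma_k=4^k\sigma_0$ and $b=\sigma_k\lfloor(\tau-s)/\sigma_k\rfloor$.
2. Repeatedly set $x=\mathrm{Propose}(b)$ and apply the first rule that fits.
   - (a) If $\kappa\omega(x)>w_k$, play a batch on $x^\circ$.
   - (b) If $\kappa\omega(x)>s$, play a batch on $x$ when $b+w_k\le\tau$. When $b+w_k>\tau$, *abort* and start run $k+1$.
   - (c) If $b+2s\le\tau$, increase $b$ by $s$.
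   - (d) Otherwise *commit*: play $x$ in all remaining rounds.

---

**Hiding the threshold.** Until a run aborts or commits, its calls depend on $\tau$ only through the rounded starting level. The solver can produce a poorly measured action at most $m$ times in a run, and it cannot tell which levels are close to $\tau$. Usually, then, it produces these actions while there is still enough slack to play them.

**Exact solvers.** Let $h$ be the largest power of two not exceeding $\min\{1,d^4/(\epsilon\sqrt T)\}$. Let $G=h\mathbb Z\cap[0,1]$, and let $\tau^+$ be the smallest point of $G$ that is at least $\tau$.

---

**Algorithm 2** Cheapest Certified Batch (exact solver)

Repeat until round $T$:

1. Form a pool consisting of the origin, $\mathrm{Propose}(b)$ for all $b\in G$, and all answers $M(\hat\theta+p,\hat\gamma-p,b)$ with
$$b\in h\mathbb Z\cap[-2\kappa,1],\qquad p\in P(\rho),\qquad \rho\in\{\beta,2\beta,4\beta,\dots\},\quad \rho\le24\kappa\sqrt{m/h}.$$
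2. The *candidates* are the pool members with $\bar c(x)\le\tau$ and the probes of all nonzero pool members.
3. Let $g(x)$ be $U(\tau^+)-\underline r(x)$, clipped to $[0,2]$. Play a batch on the candidate that minimizes $g(x)/(\omega(x)^2+m/T)$.

---

The ratio in step 3 is in the spirit of information-directed sampling (Russo & Van Roy, 2014). Perturbing the objective and the constraint by opposite vectors is due to Gangrade & Saligrama (2025).

## 5 Analysis

### 5.1 Main results

Assumptions 1 and 2 are in force throughout.

**Theorem 1** *(Upper bound).* Let $R=(A^{3/2}mT^2/\epsilon)^{2/7}$, $\ s=R/T$, $\ w_0=\epsilon^{-1}\sqrt{A/R}$ and $\sigma_0=mw_0$. For every solver, Algorithm 1 is $\delta$-safe, makes $\tilde O(d^3+d^2T^{3/7})$ calls, and satisfies
$$\overline{\mathrm{Regret}}(T)=\tilde O\Big(d^{11/7}\epsilon^{-2/7}T^{4/7}+d^{5/2}\epsilon^{-1}\sqrt T\Big).$$

**Theorem 2** *(Lower bound).* There is a universal constant $C$ with the following property. Let $\tau_0=1/8$, $\epsilon\le1/16$, $\delta\le1/20$, $T\ge C\epsilon^{-3}$ and $d\ge C\log T$. Consider a $\delta$-safe learner that makes at most $e^{d/C}$ solver calls and membership tests. There is an instance with standard Gaussian noise on which
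$$\mathrm{Regret}(T,\tau)\ge\epsilon^{-2/7}T^{4/7}/C$$
with probability at least $1/2$, when $\tau$ is uniform on $[1/8,1/4]$. In particular, $\overline{\mathrm{Regret}}(T)=\Omega(\epsilon^{-2/7}T^{4/7})$. On this instance, for every such $\tau$, $V(\tau)$ is the optimal safe reward and $M(\theta^*,\gamma^*,\tau)$ attains it.

Once $T\ge\epsilon^{-10}$, the two theorems match in both $T$ and $\epsilon$, up to logarithms and a polynomial in $d$.

**Theorem 3** *(Exact solvers).* With an exact solver, Algorithm 2 is $\delta$-safe, makes $\tilde O(d^3\sqrt T)$ calls, and satisfies
$$\overline{\mathrm{Regret}}(T)=\tilde O(d^4\sqrt T/\epsilon).$$

**Corollary 1** *(Unlimited calls).* There is a $\delta$-safe learner that, for every solver, makes $T^{O(d)}$ calls and satisfies the regret bound of Theorem 3.

The exponent $1/2$ is optimal already when $\gamma^*=0$ (Lattimore & Szepesvári, 2020, Chapter 24).

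**Theorem 4** *(Fixed threshold).* Let $\delta\le1/20$ and $a>0$. There is a family of feature maps into $\mathbb R^3$ whose members can be evaluated, and solved exactly, in time polynomial in their description length $n$ and the input length. Suppose that a $\delta$-safe learner is given the description and runs in time $\mathrm{poly}(n,T)$. Suppose also that its regret is at most $\mathrm{poly}(n)\,T^{2/3-a}$, with probability at least $3/4$, whenever the Local Point Assumption of [NCS] holds with $\tau=1/4$, $\epsilon=1/20$ and $\iota=1/2$. Then $\mathsf{NP}=\mathsf{RP}$.

**Remark 1.** The exponent $2/3$ is attained. The $\iota$-condition says that an optimal action $x^*$ satisfies either $c(x^*)\le\tau-\iota$, or $\mu x^*\in\mathcal F$ for all $\mu\in[\frac{\tau}{\tau+\iota},1]$. For an exact solver, either case gives $V(\tau)-V(\tau-L)\le L/\tau$ when $0\le L\le\frac{\tau\iota}{\tau+\iota}$. Algorithm 1 with $s=w_0=\sigma_0=T^{-1/3}$ never uses rule (b). Lemma 2 below then gives regret $\tilde O(T^{2/3})$ for fixed $d,\epsilon,\iota,\tau$.

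**Comparison with Theorem 1 in [NCS].** That theorem gives $\tilde O(\sqrt T)$ regret at a fixed threshold, with a better dependence on $d$. It needs the $\iota$-condition, knowledge of $\iota$, and exact maximization over the estimated safe set. Theorem 3 replaces all three by an offline solver, at typical thresholds. Theorem 4 shows that a polynomial-time method must make some such concession.

### 5.2 Where the exponent 4/7 comes from

This subsection is informal. A learner that aims for regret $R$ must settle on an action within $s=R/T$ of the benchmark. It can afford $R$ probes, which measure costs to accuracy $\sigma=1/(\epsilon\sqrt R)$. So an action with new features can be played for the first time only if it has slack $\sigma$.

A general solver may show those features only when the query is accurate to within $s$. Reaching that accuracy among actions of slack $\sigma$ takes $1/s^2$ rounds, and each of them loses about $\sigma$. Hence $R\gtrsim\sigma/s^2$, which means $R^{7/2}\gtrsim T^2/\epsilon$.

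An exact solver cannot withhold features in this way. If the objective is tilted toward them, it must answer with a poorly measured action.

### 5.3 Outline of proof for Theorem 1

For the analysis, give each run its own horizon of $T$ rounds. The actual play is a prefix of the resulting sequence, and all regret terms are non-negative.

**Step 1.** Proposals are optimistic.

**Lemma 1.** On $\mathcal E$, for $b\ge0$ we have $U(b)\ge V(b)$, and $x=\mathrm{Propose}(b)$ satisfies
$$r(x)\ge\underline r(x)\ge U(b)-\kappa\omega(x),\qquad c(x)\le\bar c(x)\le b+\kappa\omega(x).$$

**Step 2.** Each run is safe and has controlled regret.

**Lemma 2.** On $\mathcal E$, run $k$ plays only safe actions. Its regret from rules (a), (b) and (d) is at most, respectively,
$$\min\Big\{2T,\frac{4A}{\epsilon^2w_k^2}\Big\},\qquad \frac{2A}{s^2}\big[V(\tau)-V(\tau-2\sigma_k)+w_k\big],\qquad T\big[V(\tau)-V(\tau-2s)+s\big].$$

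**Step 3.** Aborts are rare within every interval of thresholds. Let $\pi_k(\tau)$ be the probability that run $k$, if started, aborts. Set $\pi_k(\tau)=0$ when $\tau<s$ or $\tau\notin[\tau_0,1]$.

**Lemma 3.** For every interval $I$, $\ \int_I\pi_k\le(|I|/\sigma_k+2)\,mw_k$.

The local form of this bound matters, because $V$ may grow fastest exactly where runs abort. The next lemma handles that correlation.

**Lemma 4.** Let $V:\mathbb R\to[0,1]$ be non-decreasing, let $\pi\ge0$ be measurable, and let $L>0$. Then
$$\int\pi(\tau)\,[V(\tau)-V(\tau-L)]\,d\tau\le\sup_{|I|=L}\int_I\pi .$$

Summing over the runs gives Theorem 1.

## 6 Conclusion

On non-convex feature spaces, the available optimizer determines the regret exponent of safe learning. At typical thresholds, an exact solver gives $1/2$ and a general solver gives $4/7$. At a fixed threshold, polynomial time gives $2/3$.

We have not optimized the powers of $d$. The solver in Theorem 2 is improper, and it remains open whether the narrower class of $\alpha$-approximate solvers with $\alpha<1$ allows an exponent below $4/7$.

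## References

- [NCS] *Provably Efficient Linear Bandits with Instantaneous Constraints in Non-Convex Feature Spaces.* Manuscript.
- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- S. Amani, M. Alizadeh, C. Thrampoulidis. Linear stochastic bandits under safety constraints. NeurIPS, 2019.
- V. Dani, T. Hayes, S. Kakade. Stochastic linear optimization under bandit feedback. COLT, 2008.
- A. Gangrade, V. Saligrama. Constrained linear Thompson sampling. arXiv:2503.02043, 2025.
- D. Garber. Efficient online linear optimization with approximation algorithms. NeurIPS, 2017.
- E. Hazan, W. Hu, Y. Li, Z. Li. Online improper learning with an approximation oracle. arXiv:1804.07837, 2018.
- E. Hazan, T. Koren. The computational power of optimization in online learning. STOC, 2016.
- S. Hutchinson, B. Turan, M. Alizadeh. Directional optimism for safe linear bandits. AISTATS, 2024.
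- S. Kakade, A. Kalai, K. Ligett. Playing games with approximation algorithms. SIAM J. Comput., 2009.
- V. Kosoy, V. Pathak. On the computational tractability of robust bandits. arXiv:2610.08740, 2026.
- T. Lattimore, C. Szepesvári. *Bandit Algorithms.* Cambridge University Press, 2020.
- A. Moradipari, S. Amani, M. Alizadeh, C. Thrampoulidis. Safe linear Thompson sampling with side information. IEEE Trans. Signal Process., 2021.
- N. Nisan, A. Wigderson. Hardness vs randomness. J. Comput. Syst. Sci., 1994.
- A. Pacchiano, M. Ghavamzadeh, P. Bartlett. Contextual bandits with stage-wise constraints. arXiv:2401.08016, 2024.
- A. Roknilamouki, A. Ghosh, M. Shi, F. Nourzad, E. Ekici, N. Shroff. Provably efficient RL for linear MDPs under instantaneous safety constraints in non-convex feature spaces. ICML, 2025.
- D. Russo, B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. NeurIPS, 2013.
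- D. Russo, B. Van Roy. Learning to optimize via information-directed sampling. NeurIPS, 2014.
- D. Spielman, S.-H. Teng. Smoothed analysis of algorithms. J. ACM, 2004.
- Y. Zhu, D. Foster, J. Langford, P. Mineiro. Contextual bandits with large action spaces: made practical. ICML, 2022.

**Organization of appendix.** Appendices A, B, C and D prove Theorems 1, 2, 3 and 4 in that order. Corollary 1 is proved at the end of Appendix C.

## A Proof of Theorem 1

### A.1 Proofs of Lemmas 1–4

**Proof of Lemma 1.** All calls succeed, since $(0,0)\in\mathcal C$ and $b\ge0$. Let $(y,y')\in\mathcal C$ with $c(y')\le b$. By (1) and $\mathcal E$, some $p,q\in P(\beta)$ satisfy
$$\langle\hat\theta+p,y\rangle\ge r(y),\qquad \langle\hat\gamma-q,y'\rangle\le c(y')\le b.$$
That call has objective at least $r(y)$, so $U(b)\ge V(b)$. The returned action satisfies $\langle\hat\theta+p,x\rangle=U(b)$ and $\langle\hat\gamma-q,x\rangle\le b$ for its own pair $p,q$. The remaining inequalities follow from $\mathcal E$, (1) and $\beta+\beta\sqrt d\le\kappa$. $\square$

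**Proof of Lemma 2.** Throughout the run, $b\ge0$ and $\tau-s-\sigma_k<b\le\tau-s$. By Lemma 1, rule (b) plays an action of cost at most $b+w_k\le\tau$. Rule (d) plays one of cost at most $b+s\le\tau$. Probes are always safe.

The run has at most $m$ batches. A batch under rule (a) lasts at most $2\kappa^2/(\epsilon w_k)^2$ rounds, each with regret at most 2.

A batch under rule (b) lasts at most $2\kappa^2/s^2$ rounds, each with regret at most $V(\tau)-V(b)+w_k$. This rule applies only if $s<w_k$. Since $w_k\le\sigma_k$, we then have $b>\tau-2\sigma_k$.

Under rule (d), $b>\tau-2s$ and $r(x)\ge V(b)-s$. $\square$

**Proof of Lemma 3.** All thresholds in the window $I_j=[j\sigma_k+s,\,(j+1)\sigma_k+s)$ start the run at $b=j\sigma_k$.

Define a *reference run* that starts there and treats both tests involving $\tau$ as passed. It never aborts or commits, and it ends after $T$ rounds or when $b>1$. It may play unsafe actions, since it is used only in this proof. Its law does not depend on $\tau$. It starts at most $m$ batches, at random levels $b_1,b_2,\dots$.

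For $\tau\in I_j$, couple the actual run with the reference run so that they agree until the actual run aborts or commits. If the actual run aborts at level $b$, then $b\le\tau<b+w_k$, and the reference run starts a batch at $b$. Therefore
$$\pi_k(\tau)\le\mathbb P\Big(\tau\in\bigcup_i\,[b_i,b_i+w_k)\Big).$$
By Fubini's theorem, $\int_{I_j}\pi_k\le mw_k$. An interval $I$ meets at most $|I|/\sigma_k+2$ windows. $\square$

**Proof of Lemma 4.** Write
$$V(\tau)-V(\tau-L)=\int_0^1\mathbf 1\{V(\tau-L)\le y<V(\tau)\}\,dy.$$
For each $y$, the thresholds at which the indicator equals one lie in an interval of length $L$. Exchange the integrals. $\square$

### A.2 Summing over the runs

The parameters satisfy
$$\frac{A}{\epsilon^2w_0^2}=\frac{Amw_0}{s^2}=sT=R,\qquad \frac{w_0}{s}=\Big(\frac{T}{Am^3\epsilon^4}\Big)^{1/7}\le T .$$
A run with $w_k\le s$ cannot abort, so there are at most $1+\lceil\log_2T\rceil\le T$ runs. Hence $\mathcal E$ holds in every run with probability at least $1-\delta/T$. This proves safety, and the failure event adds at most 2 to the expected regret.

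A run has at most $m$ batches and at most $1/s\le T^{3/7}$ increases of $b$. Each proposal uses $4d^2$ calls. This gives the bound on calls.

We now integrate the bounds of Lemma 2 over $\tau$. Rule (d) is used at most once, and by Lemma 4 with $\pi\equiv1$ it contributes at most $3sT=3R$. In the same way, rules (a) and (b) in run 0 contribute at most
$$4R+\frac{2A}{s^2}(2\sigma_0+w_0)\le10R.$$

Run $k+1$ is started with probability at most $\pi_k(\tau)$. Apply Lemmas 3 and 4 with $L=2\sigma_{k+1}=8\sigma_k$. Rule (b) in that run contributes at most
$$\frac{2A}{s^2}\,(10mw_k+w_{k+1})\le22\cdot2^{-k}R .$$
Lemma 3 also gives $\int\pi_k\le8^{-k}+2mw_k$. So rule (a) in that run contributes at most
$$(8^{-k}+2mw_k)\min\Big\{2T,\frac{16A}{\epsilon^2w_k^2}\Big\}\le16\cdot2^{-k}R+\frac{12m\sqrt{AT}}{\epsilon}.$$
For the last term we bounded the minimum by the geometric mean. Summing over $k$ yields
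$$\overline{\mathrm{Regret}}(T)=O\big(R+\epsilon^{-1}m\sqrt{AT}\log T\big),$$
which is the stated bound. $\square$

## B Proof of Theorem 2

### B.1 Preliminary lemma

**Lemma 5.** Consider two environments with independent standard Gaussian noise that answer calls and tests identically. Stop the interaction at a stopping time, possibly after an action is chosen and before its feedback. Suppose that along every stopped history, the squared differences between the two environments' observation means sum to at most $\Sigma$. Then the probabilities of any event of the stopped history differ by at most $\sqrt\Sigma/2$.

**Proof.** The chain rule bounds the KL divergence by $\Sigma/2$. Apply Pinsker's inequality. $\square$

### B.2 Environment description

Put
$$R=\epsilon^{-2/7}T^{4/7},\qquad \Delta=R/T,\qquad J=\lceil\epsilon\sqrt R\rceil,\qquad \sigma=\frac1{8J},\qquad n=\Big\lfloor\frac{d-3}{16}\Big\rfloor .$$
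For large $C$ we have $2\le J\le T$, $\ \sigma\le1/16$, $\ \Delta\le1/16$ and $J^2\le e^{n/128}$.

**Blocks.** Split $[1/8,1/4]$ into closed blocks $I_1,\dots,I_J$ of length $\sigma$. Choose sets $S_1,\dots,S_J\subset[16n]$ of size $n$ whose pairwise intersections have size at most $n/8$. This is a design in the sense of Nisan & Wigderson (1994).

To see that it exists, split the coordinates into $n$ groups of 16 and let each set pick one uniformly random element of each group. By Hoeffding's inequality, a given pair of sets fails with probability at most $e^{-n/128}$.

Let $\mathcal H_j\subset\mathbb R^{16n}$ consist of the vectors with entries $\pm1/(2\sqrt n)$ on $S_j$ and zero elsewhere.

**Actions.** Write points as $(2u,z,\ell)\in\mathbb R\times\mathbb R^{16n}\times\mathbb R^2$, padded with zeros. For $v\in\{\pm1\}^{16n}$ and $z\in\mathcal H_j$, let
$$\chi_v(z)=2\langle v,z\rangle/\sqrt n\in[-1,1].$$
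Call $z$ *marked* if $\chi_v(z)\ge1/2$. The set $\mathcal F_v$ consists of the ball of radius $\epsilon$ and, for every $j$, $u\in I_j$ and $z\in\mathcal H_j$:

- the point $(2u,z,0)$, if $z$ is unmarked;
- the points $(2u,z,\ell)$ with $\|\ell\|=1/2$, if $z$ is marked. We call these *marked actions*.

The probe of $x$ is $\epsilon x/\|x\|$.

**Solver.** Let $\mathcal K=\{0\}\cup\{(2u,z,0):u\in I_j,\ z\in\mathcal H_j,\ j\le J\}$. The solver maximizes exactly over the feasible part of $\mathcal K$, with a fixed measurable tie-breaking rule, and fails if that part is empty.

If the maximizer has a marked $z$, the solver adds a component $\ell$ of norm $1/2$. It picks $\ell$ orthogonal to the last block of $\gamma$, with the sign that does not decrease the objective. This is an improper solver with reference set $\mathcal K$.

**Parameters.** Let $\gamma^*=(1/2,0,0)$ and $\theta^*=(1/2,\,2\Delta v/\sqrt n,\,0)$. The middle block of $\theta^*$ has norm $8\Delta$. Outside the small ball,
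$$c=u,\qquad r=u+\Delta\chi_v(z).$$
So for $\tau\in[1/8,1/4]$ we have $V(\tau)=\tau+\Delta$. This is the optimal safe reward, and $M(\theta^*,\gamma^*,\tau)$ attains it.

### B.3 Proof steps

Fix $\tau\in[1/8,1/4]$ and draw $v$ uniformly. Call a block *near* if it meets $[\tau-\sigma,\tau]$, and *far* otherwise. There are at most three near blocks. Let $S$ be the union of their sets $S_j$.

Call an action *small* if it lies in the ball of radius $\epsilon$. Every other action is near or far according to its block. The regret of a round is at least

- $1/16$ for a small action,
- $\sigma$ for a safe far action,
- $\Delta/2$ for any safe action that is not marked.

Set $N_1=(100\Delta)^{-2}$ and $N_2=(400\sigma\epsilon)^{-2}$. *Stop* the history when the learner chooses an action that takes the number of small or far rounds above $N_1$, or the number of small rounds above $N_2$.

**Step 1: marked far actions are not found.** Each call or test involves at most one vector $z$, namely that of the maximizer over $\mathcal K$ or of the tested point. Let $H$ be the event that, before the stop, one of these is a marked vector of a far block.

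Let $\mathbb P'_v$ be the law obtained when calls and tests treat all far vectors as unmarked. This process agrees with the true one until $H$ occurs, so $\mathbb P_v(H)=\mathbb P'_v(H)$.

Let $\mathbb P''_v$ be obtained from $\mathbb P'_v$ by also zeroing the middle block of $\theta^*$ outside $S$. The observation means change only in small or far rounds, and by at most $8\Delta$. By Lemma 5,
$$\mathbb P'_v(H)\le\mathbb P''_v(H)+4\Delta\sqrt{N_1}=\mathbb P''_v(H)+0.04 .$$

Under $\mathbb P''_v$, the history is independent of the entries of $v$ outside $S$. A far block has $|S_j\cap S|\le3n/8$. So $z\in\mathcal H_j$ can be marked only if
$$\sum_{i\in S_j\setminus S}\operatorname{sign}(z_i)\,v_i\ge n/8 .$$
By Hoeffding's inequality this has probability at most $e^{-n/128}$. A union bound over the calls and tests gives, for large $C$,
$$\mathbb E_v\,\mathbb P_v(H)\le e^{d/C-n/128}+0.04\le0.14 .$$

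**Step 2: a marked near action cannot be played first.** Let $B$ be the event that the first marked action played is near and is chosen before the stop. For $e\in\{\pm e_1,\pm e_2\}\subset\mathbb R^2$, let $B_e\subset B$ be the event that this action has $\langle e,\ell\rangle\ge1/3$. The four events cover $B$, because $\|\ell\|=1/2$.

Replace $\gamma^*$ by $(1/2,0,8\sigma e)$ and keep everything else. This is a valid instance. Near actions have $u\ge\tau-2\sigma$, so on $B_e$ the chosen action has cost at least $\tau-2\sigma+8\sigma/3>\tau$. Hence $B_e$ has probability at most $\delta$ in the new instance.

Before the first marked action, the two instances differ only in small rounds, where the mean costs differ by at most $8\sigma\epsilon$. Apply Lemma 5, stopping also at the first marked action:
$$\mathbb P_v(B)\le4\big(\delta+4\sigma\epsilon\sqrt{N_2}\big)=4\delta+0.04 .$$

**Step 3: conclusion.** With probability at least $1-0.18-5\delta>1/2$, all actions are safe and neither $H$ nor $B$ occurs. A marked far action can be played only after a call or a test has exposed it. So on this event no marked action is played before the stop.

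If the stop occurs, the regret is at least $\min\{\sigma N_1,\,N_2/16\}$. If it does not, the regret is at least $T\Delta/2$. Since $\sigma=\Theta(1/(\epsilon\sqrt R))$ and $R^{7/2}=T^2/\epsilon$, all three quantities are $\Omega(R)$.

The law of $v$ does not depend on $\tau$. Averaging over $\tau$ and then fixing a suitable $v$ proves the theorem. $\square$

## C Proof of Theorem 3

Here $V(b)=\max\{r(x):x\in\mathcal F,\ c(x)\le b\}$ for $b\ge0$. A *scale* is an element of $\{h,2h,4h,\dots\}$, and in this appendix $s$ ranges over scales. Note that $h\ge1/(2\sqrt T)$. Put $Z=576md$. For $b\in G$ and any real $L\ge0$, let
$$N(b,L)=\{y\in\mathcal F:\ c(y)\le b+L,\ r(y)\ge V(b)-L\}.$$

### C.1 Most thresholds bring no new directions

Say that $y$ is *covered* by a set $Y$ if $yy^\top\preceq\lambda I+\sum_{i\le k}y_iy_i^\top$ for some $y_1,\dots,y_k\in Y$ with $0\le k\le m$.

Call $\tau\in[0,1]$ *$(s,\sigma)$-blocked* if there are $b\in G\cap[\tau-Zs,\tau+s]$ and $y\in N(b,s)$ such that $y$ is not covered by
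$$\bigcup\big\{N(b',s):\ b'\in G\cap[\tau-Zs-\sigma,\ \tau-Zs]\big\}.$$

Let $\sigma_s(\tau)$ be the least scale $\sigma\le1$ for which $\tau$ is not $(s,\sigma)$-blocked. If there is none, call $\tau$ *$s$-exceptional* and set $\sigma_s(\tau)=2$. With $s'$ ranging over scales, define
$$a_s(\tau)=\min_{s'\le s}\big(\tau-Zs'-\sigma_{s'}(\tau)\big),\qquad \Gamma_s(\tau)=V(\tau+2s)-V(a_s(\tau))+(Z+1)s .$$

**Lemma 6.** The $s$-exceptional thresholds have measure at most $2m(Z+1)s$, and $\int_0^1\Gamma_s=\tilde O(mZs)$.

**Proof.** We first claim that the $(s,\sigma)$-blocked thresholds in any interval of length $\sigma$ have measure at most $2m(Z+1)s$. The argument is of the eluder type (Russo & Van Roy, 2013).

If the claim fails, we can greedily pick blocked thresholds $\tau_1<\dots<\tau_m$ in the interval, spaced at least $(Z+1)s$ apart. Let $(b_i,y_i)$ witness that $\tau_i$ is blocked. For $i<j$,
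$$\tau_j-\sigma-Zs\le\tau_i-Zs\le b_i\le\tau_i+s\le\tau_j-Zs .$$
So $y_j$ is not covered by $\{y_1,\dots,y_{j-1}\}$. Adding $y_jy_j^\top$ therefore more than doubles the determinant of $\lambda I+\sum_{i<j}y_iy_i^\top$. Bounding the final determinant by its trace gives $2^m<(1+m/(d\lambda))^d$.

However, $\nu=m/d$ satisfies $\nu\ge2\log_2(1/\lambda)\ge10$. Thus $2^\nu\ge2^{\nu/2}/\lambda\ge(\nu+1)/\lambda>1+\nu/\lambda$, a contradiction. This proves the claim, and the case $\sigma=1$ gives the first statement of the lemma.

Next we show that
$$\int_0^1\big[V(\tau)-V(\tau-Zs-\sigma_s(\tau))\big]\,d\tau=\tilde O(mZs).\tag{2}$$
By Lemma 4, the part $V(\tau)-V(\tau-Zs)$ contributes at most $Zs$. Split the remainder according to the $O(\log T)$ possible values of $\sigma_s(\tau)$. The value $h$ contributes at most $h$.

If $\sigma_s(\tau)=\sigma>h$, then $\tau$ is $(s,\sigma/2)$-blocked. By the claim, such thresholds have measure at most $4m(Z+1)s$ in any interval of length $\sigma$. Lemma 4, applied to a shift of $V$, bounds their contribution by the same amount. This proves (2).

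Finally, $V(\tau)-V(a_s(\tau))$ is at most the sum of the integrands in (2) over the scales $s'\le s$. Also $\int_0^1[V(\tau+2s)-V(\tau)]\,d\tau\le2s$. $\square$

### C.2 The pool contains a cheap candidate

Define
$$\Psi(\tau)=\frac Tm\big[V(\tau+2h)-V(\tau-2h)+2h\big]+\sum_{s\le2\kappa}\frac{2\kappa^2Z}{sh}\Big[\Gamma_s(\tau)+\frac{2}{\epsilon^2}\mathbf 1\{\tau\text{ is }s\text{-exceptional}\}\Big].$$

**Lemma 7.** On $\mathcal E$, in every iteration of Algorithm 2 some candidate satisfies $g(x)\le\Psi(\tau)\,(\omega(x)^2+m/T)$.

**Proof.** Let
$$Y_s=\bigcup\{N(b,s):b\in G\cap[a_s(\tau),\tau+s]\},\qquad D_s=\max_{y\in Y_s}\omega(y).$$
The sets $Y_s$ increase with $s$ and equal $\mathcal F$ for $s\ge2$. Call a scale *unresolved* if $D_s>s/(2\kappa)$. Every unresolved scale is below $2\kappa$. Let $s_0$ be the largest unresolved scale, or $h$ if there is none.

*Step 1: proposals near $\tau$.* Let $b\in G\cap[\tau-2h,\tau+h]$ and $x=\mathrm{Propose}(b)$. Let $s$ be the smallest scale that is at least $\kappa\omega(x)$. By Lemma 1, $x\in N(b,s)\subset Y_s$. So either $s=h$, or $D_s\ge\omega(x)>s/(2\kappa)$ and $s$ is unresolved. In both cases $\kappa\omega(x)\le s_0$. Taking $b=\tau^+$ and using Lemma 1 again,
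$$U(\tau^+)\le r(x)+s_0\le V(\tau+2s_0)+s_0.\tag{3}$$

Suppose that no scale is unresolved. If $\tau\ge h$, take the largest $b\in G$ with $b\le\tau-h$. Its proposal has $\bar c(x)\le\tau$ and $\underline r(x)\ge V(\tau-2h)-h$. If $\tau<h$, the origin has the same two properties. By (3), this candidate has
$$g(x)\le V(\tau+2h)-V(\tau-2h)+2h,$$
which suffices. From now on, assume that $s_0$ is unresolved.

*Step 2: choice of scale.* Let $s$ maximize $D_s^2/s$ over the scales $s\ge s_0$, and write $D=D_s$. This weighting is borrowed from inverse-gap-weighted designs (Zhu et al., 2022).

We have $s\le\max\{2,s_0\}\le2\kappa$. The scale $2s$ is resolved and $s_0$ is not, so
$$\frac{s\,s_0}{4\kappa^2}<D^2\le\frac{s^2}{\kappa^2}.\tag{4}$$

We claim that there are $b\in G\cap[a_s(\tau),\tau+s]$ and $y\in N(b,s)$ with $\omega(y)\ge D/\sqrt{2m}$, and with $b\le\tau-Zs$ unless $\tau$ is $s$-exceptional.

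A maximizer of $\omega$ on $Y_s$ works, unless its level exceeds $\tau-Zs$ and $\tau$ is not $s$-exceptional. In that case the maximizer is covered by actions $y_i\in N(b_i,s)$ with $b_i\in[a_s(\tau),\tau-Zs]$. Take the trace of the covering inequality against $\Lambda^{-1}\preceq I$:
$$D^2\le\lambda d+\sum_i\omega(y_i)^2.$$
By (4), $\lambda d\le h^2/(8\kappa^2)<D^2/2$. So one of the at most $m$ actions $y_i$ proves the claim.

*Step 3: the solver must return a poorly measured action.* Let $\rho_0=3\sqrt{2m}\,s/D$. By (4) and $s/s_0\le2/h$, we have $\beta\le\rho_0$ and $2\rho_0\le24\kappa\sqrt{m/h}$. So the algorithm uses some $\rho\in[\rho_0,2\rho_0)$.

By (1), some $p\in P(\rho)$ has $\langle p,y\rangle\ge3s$. Since $\beta\omega(y)\le\beta D\le s$,
$$\langle\hat\gamma-p,y\rangle\le b-s,\qquad\langle\hat\theta+p,y\rangle\ge V(b)+s .$$
The pool contains $x=M(\hat\theta+p,\hat\gamma-p,b-s)$. Because the solver is exact, $x$ satisfies the same two inequalities. With $W=\langle p,x\rangle+\beta\omega(x)$, they read
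$$\bar c(x)\le b-s+W,\qquad\underline r(x)\ge V(b)+s-W.\tag{5}$$

If $W<s$, then $c(x)<b$ and $r(x)>V(b)$, which is impossible. So $W\ge s$. By (1),
$$W\le2\rho\sqrt d\,\omega(x)\le\sqrt{Z/2}\;s\,\omega(x)/D.$$
By (5), $x\in Y_{s'}$ for the scale $s'\in[W,2W)$, and the choice of $s$ gives $\omega(x)^2\le D^2s'/s$. Together,
$$\frac{2D^2W^2}{Zs^2}\le\omega(x)^2\le\frac{2D^2W}{s}.$$
It follows that $W\le Zs$. With (4) and $W\ge s$, it also follows that
$$\omega(x)^2\ge\frac{2D^2}{Z}\ge\frac{sh}{2\kappa^2Z}.$$

*Step 4: conclusion.* If $\tau$ is not $s$-exceptional, then (5) gives $\bar c(x)\le b+Zs\le\tau$, so $x$ is a candidate. By (3) and (5), $g(x)\le\Gamma_s(\tau)$.

If $\tau$ is $s$-exceptional, the candidate $x^\circ$ has $g(x^\circ)\le2$ and $\omega(x^\circ)^2\ge\epsilon^2\omega(x)^2$. In both cases the term of $\Psi$ indexed by $s$ suffices. $\square$

### C.3 Completing the proof

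On $\mathcal E$, every candidate is safe. Also $g(x)$ bounds the regret of a round, because $U(\tau^+)\ge V(\tau)$. By Lemma 7, a batch of length $n$ has regret at most $\Psi(\tau)(2+nm/T)$. There are at most $m$ batches, so on $\mathcal E$,
$$\mathrm{Regret}(T,\tau)\le3m\Psi(\tau).$$
By Lemmas 4 and 6,
$$3m\int_0^1\Psi=\tilde O\Big(Th+\frac{\kappa^2m^2Z^2}{\epsilon^2h}\Big)=\tilde O\Big(Th+\frac{d^8}{\epsilon^2h}\Big).$$
If $d^4\le\epsilon\sqrt T$, this is $\tilde O(d^4\sqrt T/\epsilon)$. Otherwise the trivial bound $2T$ suffices. The failure of $\mathcal E$ adds at most 2 to the expected regret.

Each of the at most $m$ pools takes $\tilde O(d^2/h)$ calls, for a total of $\tilde O(d^3\sqrt T)$. $\square$

**Proof of Corollary 1.** Call $M$ for all $\theta,\gamma$ in a $1/T$-net of the unit ball and all $b\in T^{-1}\mathbb Z\cap[0,1]$. Let $\mathcal F'$ consist of the answers, their probes and the origin. Let $V'(\tau)$ be its optimal safe reward.

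Suppose that $\tau\ge3/T$ and that $(y,y')\in\mathcal C$ has $c(y')\le\tau-3/T$. Take the net points nearest to $\theta^*$ and $\gamma^*$, and a grid point $b\in[\tau-2/T,\tau-1/T]$. The answer to this call has cost at most $\tau$ and reward at least $r(y)-2/T$. Hence
$$V'(\tau)\ge V(\tau-3/T)-2/T,$$
which also holds trivially for $\tau<3/T$.

Run Algorithm 2 on $\mathcal F'$ with exhaustive search as the exact solver. By Lemma 4, changing the benchmark from $V'$ to $V$ adds at most 5 to the averaged regret. $\square$

## D Proof of Theorem 4

**Environment description.** A member of the family is described by a Boolean formula $\psi$ and a rational $s\in(0,1/8]$. Let $\tau=1/4$ and $\tau_0=1/8$. Features lie in $\mathbb R\times\mathbb R^2$, and there are four types of actions.

1. For $u\in[0,\tau-s]$, an action with feature $(2u,0)$.
2. For $u\in[\tau-s,\tau]$ and $\|\ell\|_\infty=1/2$, an action with feature $(2u,\ell)$.
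3. For each action of type 2, an action with one tenth of its feature.
4. For $u\in[\tau-s,\tau]$ and a truth assignment $z$, an action named $(u,z)$. Its feature is $(2u,0)$ if $z$ satisfies $\psi$, and the origin otherwise.

The features of types 1–3 form a union of nine convex pieces, each a segment or a rectangle. Every nonzero feature of type 4 is weakly dominated by one of type 2: choose $\ell$ orthogonal to the last block of $\gamma$, with the sign that does not decrease the objective. So nine linear programs give an exact solver.

Type 3 and the point $(1/10,0)$ provide probes with norms in $[1/20,1/10]$.

Let $\theta^*=\gamma^*=(1/2,0)$, with standard Gaussian noise. If $\psi$ is satisfiable, the whole segment from the origin to the optimal feature $(1/2,0)$ lies in $\mathcal F$. The Local Point Assumption of [NCS] then holds with $\epsilon=1/20$ and $\iota=1/2$.

**Proof steps.** Let $s=1/\lceil T^{1/3}\rceil$ and $N=(10s)^{-2}$. Stop the history when the learner chooses an action that takes the number of type-3 rounds above $N$.

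For $e\in\{\pm e_1,\pm e_2\}$, let $B_e$ be the event that the first type-2 action is chosen before the stop and has $\langle e,\ell\rangle=1/2$. Under the cost vector $(1/2,4se)$, that action has cost at least $\tau+s$. So $B_e$ has probability at most $\delta$ under this cost vector.

Before that action, the two environments differ only in type-3 rounds, where the mean costs differ by at most $s/5$. By Lemma 5, $\mathbb P(B_e)\le\delta+0.01$ under $\gamma^*$. Hence, with probability at least $0.76$, no type-2 action is played before the stop.

On this event, suppose that the learner never plays a type-4 action with a satisfying assignment. If the stop occurs, the type-3 rounds cause regret at least $N/5$. If it does not, every round has regret at least $s$. In both cases the regret is $\Omega(T^{2/3})$.

Now take $T$ to be a sufficiently large polynomial in the length of $\psi$, so that this exceeds the assumed regret bound. Simulate the learner. This takes polynomial time, with negligible error from sampling the noise to finite precision.

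If $\psi$ is satisfiable, the learner meets its regret bound with probability at least $3/4$. So with probability at least $0.76-0.25>1/2$ it plays an action whose name contains a satisfying assignment, which we can verify. Therefore $\mathrm{SAT}\in\mathsf{RP}$. $\square$
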